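# A sharp threshold for estimating service values from incomplete records of a queue with unobserved balking

Claude

*Autonomous unpublished manuscript*

## Abstract

Podorojnyi and Ravner estimate the distribution of service values in Naor's queue from the queue-length process, without seeing the customers who balk. This work asks how much further the data can be reduced. The price is fixed, the service rate is known, the waiting cost per mean service time is $1/n$, and demand at zero delay exceeds capacity.

Suppose first that the queue is stationary, the value distribution function is Lipschitz, and only joining times (or only departure times) are logged, each with a known probability $s\in(0,1]$. We find an explicit threshold $J>0$. As $n\to\infty$, a log of duration $e^{n\tau}$ with $\tau<J$ is indistinguishable from a Poisson process that does not depend on the values. For $\tau>J$, a nonparametric estimator recovers the demand curve at every point between the posted price and the market-clearing price.

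We then let the operator log both joins and departures from an empty start, losing each record with probability $\varepsilon$. For a shifted exponential family, the minimax error after time $T$ is of order $\min\{T,n/\sqrt\varepsilon\}^{-1/2}$, provided that $1\le T\le e^{n/3}$ and $K_0n^{-2}\le\varepsilon\le1/2$, where $K_0$ is an absolute constant.

## 1 Introduction

An operator who sets an admission price needs to know what the service is worth to customers. Podorojnyi and Ravner [14] showed that this can be learned even when balking customers leave no trace. Their maximum likelihood estimator uses only the successive queue lengths, and its error decreases at the usual square-root rate.

They point to ease of data collection as an advantage of the method. Their Remark 1 also considers arrivals and departures that are registered only with some probability, and proposes multiplying the likelihood by these probabilities. When the probabilities are constant, such factors leave the estimating equation unchanged, which suggests that incomplete records do little harm. One might even hope to work from payment times alone, since these are the times at which customers decided that the service was worth its full cost.

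In this work we quantify what incomplete records cost in a congested system. With payment times alone, nothing can be learned for an exponentially long time, and then a whole segment of the demand curve becomes recoverable at once. We compute the exact exponent of that time. We also give an example in which both types of events are logged, and a small fraction of lost records halts learning for an exponentially long period.

### 1.1 Statistical model and objective

The queue is that of [14]. There is one first-come-first-served exponential server, and time is measured in mean service times, so $\mu=1$. Potential customers arrive as a Poisson process of rate $\lambda$ and have independent values with distribution function $F$. The price is $p$ and the waiting cost is $C=1/n$ per unit of time. A customer who finds $q$ others joins if their value exceeds $p+(q+1)/n$. Thus the queue length $Q_t$ is a birth–death process with death rate one and birth rates

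$$\lambda_q=\rho\Big(\frac{q+1}{n}\Big),\qquad \rho(u):=\lambda\big(1-F(p+u)\big).$$

Its stationary distribution satisfies $\pi_{q+1}=\lambda_q\pi_q$. We let $n\to\infty$ with $\rho$ fixed. After a change of time unit, this is the same as multiplying the arrival and service rates by $n$ at a fixed waiting cost.

We consider the congested case $\rho(0)>1$ and put $u^*=\min\{u:\rho(u)=1\}$. Then $p+u^*$ is the market-clearing price.

A *one-sided log* $Y$ consists of the joining times in $[0,T]$, each retained independently with probability $s\in(0,1]$, or of the departure times thinned in the same way. The operator knows $n$ and $s$. For $y\ge1$ and $u\ge0$ define

$$\Lambda(y)=y\Big(1+\frac s2(y-1)\Big),\qquad z(u)=\Lambda^{-1}\big(\rho(u)\vee1\big).$$

The threshold will be

$$\boxed{\,J=2\int_0^{u^*}\log z(u)\,du=2\int_0^{u^*}\log\frac{\sqrt{(2-s)^2+8s\rho(u)}-(2-s)}{2s}\,du.\,}\tag{1}$$

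For comparison, the idle probability is $\pi_0=e^{-nI+o(n)}$, where $I=\int_0^{u^*}\log\rho(u)\,du$ (Lemma 2). Since $y<\Lambda(y)<y^2$ for $y>1$, we have $I<J<2I$.

### 1.2 Outline and contributions

- Section 2 derives the likelihood of a one-sided log and constructs an estimator that uses no parametric form for $F$.

- Section 3 proves that (1) is a sharp threshold for a stationary congested queue with Lipschitz $F$. Below it, the log is asymptotically a Poisson process of rate $s$ (Theorem 1). Above it, the estimator is consistent for $\rho(u)$ at every $u\in(0,u^*]$ (Theorem 2).

- Section 4 specializes the threshold to exponential values. It then treats logs of both joins and departures for a shifted exponential family, and determines the minimax error up to constants over the range stated in the abstract (Theorem 3).

- Section 5 discusses the scope of the results. The lemmas are proved in Appendix A.

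### 1.3 Literature review

The model goes back to Naor [13], with heterogeneous values studied by Larsen [11]. Likelihood inference for fully observed birth–death queues is classical [18], and [1] surveys other observation schemes. The closest work is [14]. Related results on unobserved balking concern estimation [3, 9] and price optimization [2]. In these works the operator can reconstruct the congestion that customers face.

Larson's queue inference engine [12] uses transaction data, but those data reveal the busy periods. Bouzalmat, de Saporta and Manou-Abi [4] estimate a hidden linear birth–death process with immigration from death counts. Daley [7] surveys output processes, including what their laws identify. Our question is how long such a process must be observed.

That a rarely idle exponential server has nearly Poisson flows is well known; see Brown and Pollett [6] for bounds of this type. Here that reasoning gives indistinguishability only for $T\ll1/\pi_0$, that is, up to the exponent $I$. Theorem 1 extends this by an exponential factor, and Theorem 2 shows that the new exponent is optimal. To our knowledge, these two theorems and Theorem 3 are new.

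We use several standard tools: reversibility [10], likelihoods and filters for point processes [5], exponential tilting [16], path bounds for spectral gaps [8], and two-point lower bounds [17]. Abrupt transitions from no recovery to consistent recovery are called *all-or-nothing* in high-dimensional statistics [15].

## 2 Likelihood and estimator for $\rho$

In Sections 2 and 3 the queue is stationary. It is then reversible, and reversal exchanges joins and departures. A joining log read backwards therefore has the law of a departure log, so we work with departures. The counting process $Y_t$ has intensity $s\mathbf 1\{Q_{t-}>0\}$.

Let $P_T$ be the law of the log, and let $P_T^\circ$ be the law of a Poisson process of rate $s$ on $[0,T]$. The log can be generated from such a Poisson process by deleting the points that find the system empty. Hence

$$d_{TV}(P_T,P_T^\circ)\le s\pi_0T.\tag{2}$$

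**Remark 1.** The difficulty is not one of identification. For fixed $n$ and $t\downarrow0$,
$$\mathrm P(Y_t\ge j)=\mathrm P(Q_0\ge j)\,(st)^j/j!+O(t^{j+1}).$$
The law of the log thus determines $\pi$, and with it the joining rates.

### 2.1 The likelihood

Define a reference measure $\mathrm P^\circ$ under which $Y$ is Poisson with rate $s$ and $Q_0\sim\pi$ is independent of $Y$. The queue moves up at rate $\lambda_Q$, moves down at rate $(1-s)\mathbf 1\{Q>0\}$, and moves to $(Q-1)^+$ at each point of $Y$. By the change-of-intensity formula [5], the true model has density

$$D_t=\exp\Big(s\int_0^t\mathbf 1\{Q_r=0\}\,dr\Big)\prod_{r\in Y,\ r\le t}\mathbf 1\{Q_{r-}>0\}.$$

Put $\nu_q(t)=\mathbb E^\circ[D_t\mathbf 1\{Q_t=q\}\mid Y]$. The likelihood ratio $dP_t/dP_t^\circ$ is $L_t=\sum_q\nu_q(t)$.

At a point of $Y$, each $\nu_q$ is replaced by $\nu_{q+1}$. Between points, with $\nu_{-1}=0$,

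$$\dot\nu_q=\lambda_{q-1}\nu_{q-1}-\lambda_q\nu_q+(1-s)\big(\nu_{q+1}-\mathbf 1\{q>0\}\nu_q\big)+s\mathbf 1\{q=0\}\nu_0 .$$

Write $\phi_q=\lambda_q\nu_q-\nu_{q+1}$ for $q\ge0$, and $\phi_{-1}=0$. The two rules combine to give

$$d\nu_q=(\phi_{q-1}-\phi_q)\,dt+(\nu_{q+1}-\nu_q)(t-)\,(dY_t-s\,dt),\tag{3}$$

$$dL_t=-\nu_0(t-)\,(dY_t-s\,dt).\tag{4}$$

Since $\nu_q\ge0$ and $L_t\le e^{st}$, the sums and expectations of these variables used below may be interchanged.

### 2.2 The estimator

The idea is to look for a small shortage of departures just after a burst of departures. The weighting of the recent past that reveals this shortage best turns out to encode $\rho$.

Let $k=\lceil\log n\rceil$. Let $\mathcal W_n$ be the set of nonincreasing functions $w:[0,\infty)\to[1,k]\cap k^{-1}\mathbb Z$ that are constant on each interval $[i/k,(i+1)/k)$ and equal one on $[k,\infty)$. Then $|\mathcal W_n|\le(k^2)^{k^2}=e^{o(\sqrt n)}$. For $w\in\mathcal W_n$ define

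$$f_w(t)=\exp\Big(-\frac{sn}2\int_0^\infty(w(r)^2-1)\,dr\Big)\prod_{r\in Y,\ r<t}w\Big(\frac{t-r}n\Big),\qquad t\ge nk,$$

$$U_w(t)=\int_{nk}^{nk+t}f_w(r)\,(s\,dr-dY_r),\qquad t\ge0.$$

Finally, let $v(y)=(y-1)(sy+1-s/2)$.

**Algorithm 1.**

1. Find the smallest $t\in\{1,2,4,\ldots\}$ with $nk+t\le T$ such that $U_w(t)>e^{\sqrt n}\sqrt t$ for some $w\in\mathcal W_n$.
2. Let $\hat w$ be such a $w$, breaking ties in a fixed order. If no such $t$ exists, set $\hat w\equiv1$.
3. With the conventions $\inf\emptyset=\infty$ and $\hat w(\infty)=1$, return
$$\hat\rho(u)=\Lambda\big(\hat w(\hat t(u))\big),\qquad \hat t(u)=\inf\Big\{t:\int_0^tv(\hat w(r))\,dr>u\Big\}.$$

## 3 Asymptotic properties

**Assumptions**

**A1.** $F$ is Lipschitz on $[p,\infty)$.

**A2.** $\rho(0)>1$.

**A3.** The queue is stationary, and the data are a one-sided log with fixed $s\in(0,1]$.

Assumption A1 covers every bounded density, including the exponential and hyperexponential examples of [14]. The estimator does not need the Lipschitz constant. Stationarity is also assumed in the asymptotic analysis of [14].

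The letter $K$ denotes constants that may change from line to line. They may depend on $\rho$ and $s$, but not on $n$, $t$ or $w$.

### 3.1 Indistinguishability below the threshold

**Theorem 1.** *Under A1–A3, for every $\delta>0$, all sufficiently large $n$, and all $T>0$,*

$$\chi^2(P_T\,\|\,P_T^\circ)\le\exp\big(Te^{-n(J-\delta)}\big)-1.$$

*In particular, $d_{TV}(P_{T_n},P^\circ_{T_n})\to0$ whenever $\limsup n^{-1}\log T_n<J$.*

The law $P_T^\circ$ depends on neither $F$ nor $\lambda$. So if two demand curves both satisfy the conditions of the theorem at $T_n$, the two error probabilities of any test between them have a sum tending to one.

*Proof.* The main step is the following bound, proved in Appendix A.1 by a weighted energy estimate for (3).

**Lemma 1.** *Under A1–A3, for every $\delta>0$, all sufficiently large $n$, and all $t\ge0$,*
$$\mathbb E^\circ\nu_0(t)^2\le e^{-n(J-\delta)}\,\mathbb E^\circ L_t^2 .$$

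Let $m(t)=\mathbb E^\circ L_t^2$. By (4), $m(0)=1$ and $m'(t)=s\,\mathbb E^\circ\nu_0(t)^2$. Lemma 1 and Gronwall's inequality give $m(T)\le\exp(Te^{-n(J-\delta)})$. The claims follow because $\chi^2=m(T)-1$ and $d_{TV}\le\frac12\sqrt{\chi^2}$. ∎

### 3.2 Consistency above the threshold

**Theorem 2.** *Under A1–A3, if $\liminf n^{-1}\log T_n>J$, then the output of Algorithm 1 satisfies*

$$\hat\rho(u)\overset{p}{\longrightarrow}\rho(u)\vee1\qquad\text{for every }u>0.$$

*In particular, if $\lambda$ is known, then $1-\hat\rho(r-p)/\lambda$ is consistent for $F(r)$ at every $r\in(p,p+u^*]$.*

*Proof.* Let $x^*$ solve
$$\dot x^*=v(z(x^*)),\qquad x^*(0)=0,$$
and put $w^*(t)=z(x^*(t))$. The function $v\circ z$ is Lipschitz, positive on $[0,u^*)$ and zero at $u^*$. Hence $x^*$ increases strictly to $u^*$ without reaching it.

Define the signal of $w$ by
$$\sigma_n(w)=\mathbb E\big[f_w(t)\mathbf 1\{Q_t=0\}\big],$$
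which does not depend on $t\ge nk$. We use three lemmas, all under A1–A3, which are proved in Appendix A.2.

**Lemma 2.** *We have $\pi_0=e^{-nI+o(n)}$, and the spectral gap of $Q$ is at least $1/(Kn^2)$.*

**Lemma 3.** *For all $w\in\mathcal W_n$ and $t>0$, $\ \mathbb EU_w(t)=st\,\sigma_n(w)$ and $\operatorname{Var}U_w(t)\le Kn^2t$.*

**Lemma 4.**

*(i) $\liminf n^{-1}\log\max_{w\in\mathcal W_n}\sigma_n(w)\ge-J/2$.*

*(ii) If $w_n\in\mathcal W_n$ and $\liminf n^{-1}\log\sigma_n(w_n)\ge-J/2$, then $w_n\to w^*$ in $L^2[0,\ell]$ for every $\ell>0$.*

For the analysis, continue the log beyond $T_n$. By Lemma 3, Chebyshev's inequality and a union bound over $e^{o(\sqrt n)}$ pairs, with probability tending to one,

$$\Big|\frac{U_w(t)}{\sqrt t}-s\sqrt t\,\sigma_n(w)\Big|\le\frac12e^{\sqrt n}\tag{5}$$

for all $w\in\mathcal W_n$ and all $t\in\{1,2,4,\ldots\}$ with $t\le e^{n(J+1)}$.

Let $t_n$ be the first element of $\{1,2,4,\ldots\}$ with $s\sqrt{t_n}\max_w\sigma_n(w)\ge2e^{\sqrt n}$. Lemma 4(i) gives $t_n\le e^{nJ+o(n)}$, so $nk+t_n\le T_n$ for large $n$. On the event (5), Step 1 stops at some $t\le t_n$, and the selected function satisfies $s\sqrt t\,\sigma_n(\hat w)\ge e^{\sqrt n}/2$. Therefore $\hat w$ belongs to the deterministic set

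$$\mathcal G_n=\{w\in\mathcal W_n:\sigma_n(w)\ge t_n^{-1/2}\}.$$

It remains to show that Step 3 has the stated limit for every sequence $w_n\in\mathcal G_n$. By Lemma 4(ii), $w_n\to w^*$ locally in $L^2$. Since $v$ is quadratic, $\int_0^tv(w_n)\to x^*(t)$. Since $w_n$ is monotone and $w^*$ is continuous, also $w_n(t)\to w^*(t)$ for every $t>0$.

For $0<u<u^*$, choose $0<t'<t''$ with $x^*(t')<u<x^*(t'')$. For large $n$ we have $t'\le\hat t(u)\le t''$, and so
$$\Lambda(w_n(t''))\le\hat\rho(u)\le\Lambda(w_n(t')).$$
These bounds converge to $\rho(x^*(t''))$ and $\rho(x^*(t'))$, which can both be made arbitrarily close to $\rho(u)$.

For $u\ge u^*$ and any $t'>0$, the same argument gives $1\le\hat\rho(u)\le\Lambda(w_n(t'))$ for large $n$. Letting $n\to\infty$ and then $t'\to\infty$ gives $\hat\rho(u)\to1$. ∎

## 4 Examples

### 4.1 Exponential service value

Let $F(r)=1-e^{-\theta r}$, with $\lambda$ known and $\lambda e^{-\theta p}>1$. Then $u^*=\theta^{-1}\log\lambda-p$ and

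$$J(\theta)=\frac2\theta\int_1^{\lambda e^{-\theta p}}\frac{\log\Lambda^{-1}(y)}y\,dy .$$

Take $T=e^{n\tau}$. By Theorem 1, any two parameters with $J(\theta)>\tau$ are asymptotically indistinguishable. If $J(\theta)<\tau$, then by Theorem 2 the statistic $\log(\lambda/\hat\rho(u))/(p+u)$ is consistent for $\theta$, for any fixed $u\in(0,u^*)$.

In contrast, a *single* observation of the queue length gives a consistent estimator. Indeed,
$$\pi_q\propto\exp\{\theta u^*q-\theta q(q+1)/(2n)\},$$
so $Q_0/n\to u^*$ and $\log\lambda/(p+Q_0/n)\to\theta$ in probability.

Since $\Lambda'(1)=1+s/2$, the ratio $J/I$ tends to $4/(2+s)$ as $\rho(0)\downarrow1$. Under mild overload, a complete payment log must therefore run for a time of about $\pi_0^{-4/3}$, on the logarithmic scale.

Even the elementary bound (2) is severe at ordinary parameter values. Take the values $\mu=C=1$ and $p=15$ from the simulations of [14], and let $\lambda=5$. For every $\theta\le0.02$,
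$$\pi_0\le\prod_{q=0}^{64}\lambda_q^{-1}<e^{-42}<10^{-18}.$$
So the payments made during $10^{16}$ mean service times are within total variation distance $0.01$ of one fixed Poisson process.

### 4.2 Shifted exponential service value with lost records

We now give the operator much better data. The system starts empty, and this is known. Joins and departures are both logged, with their times and types. Each record is lost independently with a known probability $\varepsilon$. This is the noisy data collection of [14, Remark 1] with constant registration probabilities.

Let $\lambda=e^2$, $p=2$, and $F_\theta(r)=1-e^{-(r-\theta)}$ for $r\ge\theta$, where $\theta\in[1,2]$. The joining rates are
$$\lambda_q(\theta)=e^{\theta-(q+1)/n}.$$
Define the minimax error, over all estimators based on the log on $[0,T]$, by
$$\mathcal R=\inf_{\hat\theta}\sup_{\theta\in[1,2]}\mathbb E_\theta|\hat\theta-\theta|.$$
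Put $T_{\rm eff}=\min\{T,n/\sqrt\varepsilon\}$, with $T_{\rm eff}=T$ if $\varepsilon=0$. All constants in this subsection and in Appendix A.3 are absolute.

**Theorem 3.** *There are constants $c,K,K_0>0$ such that, for $K_0n^{-2}\le\varepsilon\le1/2$ and $1\le T\le e^{n/3}$,*

$$c\,T_{\rm eff}^{-1/2}\le\mathcal R\le K\,T_{\rm eff}^{-1/2}.$$

*For $\varepsilon=0$ the same bounds hold for every $T\ge1$.*

Thus all the data collected between times $n/\sqrt\varepsilon$ and $e^{n/3}$ improve the minimax error by at most a constant factor. The error stays at order $\varepsilon^{1/4}n^{-1/2}$.

*Proof.* Let $\mathcal P_\theta$ be the law of the log. The following lemmas are proved in Appendix A.3.

**Lemma 5.** *There is $K_1\ge1$ such that, for $n^{-2}\le\varepsilon\le1/2$, $T\le e^{n/3}$ and $\theta,\theta+1/n\in[1,2]$,*
$$d_{TV}(\mathcal P_\theta,\mathcal P_{\theta+1/n})\le K_1(n\sqrt\varepsilon)^{-1/2}.$$

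**Lemma 6.** *For $0\le\varepsilon\le1/2$ and $T\ge1$, we have $\mathcal R\le KT_{\rm eff}^{-1/2}$.*

Lemma 6 is the upper bound. For the lower bound we use the two-point inequality

$$\mathcal R\ge\frac\delta2\big(1-d_{TV}(\mathcal P_1,\mathcal P_{1+\delta})\big),\qquad0<\delta\le1.\tag{6}$$

Even for the complete path, the relative entropy between the parameters $1$ and $1+\delta$ is at most $e^2T(e^\delta-1-\delta)\le e^2T\delta^2$. For $\delta=T^{-1/2}/4$, Pinsker's inequality gives $d_{TV}\le1/2$. Hence $\mathcal R\ge T^{-1/2}/16$ for every $\varepsilon$.

Next take $K_0=16K_1^4$, suppose $\varepsilon\ge K_0n^{-2}$, and put $j=\lfloor(n\sqrt\varepsilon)^{1/2}/(2K_1)\rfloor$. Then $1\le j\le n$. Lemma 5 and the triangle inequality give $d_{TV}(\mathcal P_1,\mathcal P_{1+j/n})\le1/2$. By (6),
$$\mathcal R\ge\frac j{4n}\ge\frac{(n/\sqrt\varepsilon)^{-1/2}}{16K_1}.\qquad∎$$

## 5 Conclusions and discussion

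The method of [14] dispenses with data on balking customers. In a congested system, dispensing with the queue length as well is exponentially costly, and for stationary one-sided logs the exponent is exactly (1). Theorem 3 shows that, in one smooth family, even rare lost records limit the accuracy of every estimator over an exponentially long period. These results are compatible with the theorems of [14], which concern complete queue-length data from a fixed system.

Theorems 1 and 2 locate the required duration only up to a factor $e^{o(n)}$, and Algorithm 1 is meant to prove sharpness rather than for practical use. All three theorems assume a fixed price. Price changes create transients that can be informative, so the results are not regret bounds for adaptive pricing. We have also not determined the exact time at which learning resumes in Theorem 3.

## Appendix A: Proofs

### A.1 Indistinguishability (proof of Lemma 1)

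Fix $\eta>0$ and define

$$y_q=\Lambda^{-1}\big((\lambda_q-\eta)\vee1\big),\qquad V_q=\prod_{j\ge q}y_j^2,\qquad\mathcal E_q(t)=V_q\,\mathbb E^\circ\nu_q(t)^2,\qquad\mathcal E=\sum_q\mathcal E_q.$$

The sequence $y_q$ is nonincreasing, and at most $nu^*$ of its terms differ from one. By (3) and summation by parts,

$$\mathcal E'=\mathbb E^\circ\sum_{q\ge0}\Big[2\phi_q(V_{q+1}\nu_{q+1}-V_q\nu_q)+sV_q(\nu_{q+1}-\nu_q)^2\Big].$$

Since $V_q=y_q^2V_{q+1}$, the $q$th summand equals

$$(s-2\lambda_q)V_q\nu_q^2+(sy_q^2-2)V_{q+1}\nu_{q+1}^2+2\big(\lambda_q+(1-s)y_q^2\big)V_{q+1}\nu_q\nu_{q+1}.$$

We have $2V_{q+1}\nu_q\nu_{q+1}\le(V_q\nu_q^2+V_{q+1}\nu_{q+1}^2)/y_q$. Therefore $\mathcal E'\le\sum_q(\alpha_q\mathcal E_q+\beta_q\mathcal E_{q+1})$, where

$$\alpha_q=s-2\lambda_q+\frac{\lambda_q}{y_q}+(1-s)y_q,\qquad\beta_q=sy_q^2-2+\frac{\lambda_q}{y_q}+(1-s)y_q .$$

Direct calculation gives

$$\alpha_q+\beta_q=-2\Big(1-\frac1{y_q}\Big)\big(\lambda_q-\Lambda(y_q)\big)=-2\eta\Big(1-\frac1{y_q}\Big).$$

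By A1, $|\beta_{q-1}-\beta_q|\le K/n$ for $q\ge1$. For large $n$, A2 gives $\lambda_0\ge\Lambda(y_0)\ge y_0\ge1$, so $\beta_0\ge0$. Collecting the coefficients of $\mathcal E_q$ yields

$$\mathcal E'\le\sum_{q\ge0}\Big[\frac Kn-2\eta\Big(1-\frac1{y_q}\Big)\Big]\mathcal E_q .\tag{7}$$

Put $\kappa=\eta(1-e^{-\eta})$, $B=e^{2\eta nu^*}$ and $m(t)=\mathbb E^\circ L_t^2$. Take $n$ so large that $K/n\le\kappa$.

If $y_q\ge e^\eta$, the bracket in (7) is at most $-\kappa$. For the other indices it is at most $\kappa$, and $V_q\le B$. Because $\sum_q\nu_q^2\le L_t^2$, the $\mathcal E_q$ with these indices sum to at most $Bm$. Thus

$$\mathcal E'\le-\kappa\mathcal E+2\kappa Bm .\tag{8}$$

Let $N\le nu^*$ be the first index with $y_N=1$. For $q<N$, the inequalities $y_j\le\lambda_j$ for $j<N$ give $\sqrt{V_q}\,\pi_q\le\pi_N\le1$. For $q\ge N$ we have $V_q=1$. Hence $\mathcal E(0)\le nu^*+1\le B$ for large $n$.

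By (4), $m$ is nondecreasing and at least one. Integrating (8) therefore gives $\mathcal E(t)\le3Bm(t)$, and so
$$\mathbb E^\circ\nu_0(t)^2\le\frac{3B}{V_0}\,m(t).$$
Finally,
$$\frac1n\log\frac{V_0}{3B}\longrightarrow2\int_0^{u^*}\log\Lambda^{-1}\big((\rho(u)-\eta)\vee1\big)\,du-2\eta u^*,$$
and this limit exceeds $J-\delta$ when $\eta$ is small. ∎

### A.2 Consistency (proofs of Lemmas 2–4)

**Proof of Lemma 2.** Choose $u_1$ with $\rho(u_1)\le1/4$. The sequence $\pi_q/\pi_0=\prod_{j<q}\lambda_j$ is unimodal, with maximum $\prod_j(\lambda_j\vee1)=e^{nI+O(1)}$. Also $\pi_{q+1}\le\pi_q/4$ for $q\ge nu_1$. Its sum $1/\pi_0$ therefore lies between the maximum and $Kn$ times the maximum. This proves the first claim.

Let $N\le nu_1+1$ be a mode of $\pi$. For any function $g$ on the support of $\pi$, the Cauchy–Schwarz inequality and $\sum_{i\ge0}e^{-i/n}\le2n$ give

$$(g(q)-g(N))^2\le2n\sum_je^{|q-j|/n}\big(g(j+1)-g(j)\big)^2,$$

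where the sum is over the edges $(j,j+1)$ between $q$ and $N$.

Fix an edge. Every state $q$ whose path to $N$ uses it satisfies
$$\pi_q\le\pi_{j+1}4^{-(|q-j|-nu_1-2)^+},$$
by unimodality and the geometric tail. The sum of $\pi_qe^{|q-j|/n}$ over these states is thus at most $Kn\pi_{j+1}$. It follows that

$$\operatorname{Var}_\pi g\le Kn^2\sum_j\pi_{j+1}\big(g(j+1)-g(j)\big)^2 .$$

The last sum is the Dirichlet form of $Q$, which proves the second claim. ∎

**Proof of Lemma 3.** The log is contained in a Poisson process of rate $s$, and $w\ge1$. The exponential formula for Poisson processes therefore gives $\mathbb Ef_w(r)^2\le1$.

Put $g_r=f_w(r)\mathbf 1\{Q_r=0\}$. Then

$$U_w(t)=s\int_{nk}^{nk+t}g_r\,dr-\int_{nk}^{nk+t}f_w(r)\big(dY_r-s\mathbf 1\{Q_{r-}>0\}\,dr\big).$$

Since $f_w$ is predictable, the second integral is a martingale with mean zero and variance at most $t$. This proves the formula for the mean.

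The variable $g_r$ depends only on the path and the recording marks in $[r-nk,r]$, and $\mathbb Eg_r^2\le1$. The Markov property and Lemma 2 give

$$|\operatorname{Cov}(g_r,g_{r'})|\le\exp\Big(-\frac{(|r-r'|-nk)^+}{Kn^2}\Big).$$

The first term therefore has variance at most $2t(nk+Kn^2)$, and the variance bound follows. ∎

**Proof of Lemma 4.**

*Part 1: A formula for the signal.* Suppose that $w\in\mathcal W_n$ equals one on $[\ell,\infty)$, where $\ell\le k$, and put $a=1-s+sw$. Reverse time from an instant at which the queue is empty, and average over the recording marks. This gives

$$\sigma_n(w)=\pi_0\exp\Big(-\frac{sn}2\int_0^\ell(w^2-1)\Big)\ \mathbb E_0\prod_{\text{joins }r\le n\ell}a(r/n),\tag{9}$$

where $\mathbb E_0$ refers to the queue started empty.

Define
$$h(u)=1+\frac s2\big(z(u)-1\big)=\frac{\rho(u)\vee1}{z(u)},$$
and let $h_q,z_q$ be the values of $h,z$ at $(q+1)/n$. The function $\log h$ is nonnegative and nonincreasing, and $\int_0^\infty\log h=I-J/2$.

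Let $\tilde{\mathrm P}$ be the law of the chain that starts empty and, at time $r$, moves up at rate $a(r/n)\lambda_q/h_q$ and down at rate $h_{q-1}\mathbf 1\{q>0\}$. On changing measure to $\tilde{\mathrm P}$, the factors $a$ in (9) cancel and the factors $h_q$ telescope. The expectation in (9) becomes

$$\tilde{\mathbb E}\Big[\prod_{j<Q_{n\ell}}h_j\cdot\exp\int_0^{n\ell}\Big(a(r/n)\frac{\lambda_{Q_r}}{h_{Q_r}}-\lambda_{Q_r}+(h_{Q_r-1}-1)\mathbf 1\{Q_r>0\}\Big)dr\Big].$$

If $\lambda_q\ge1$ then $\lambda_q=z_qh_q$, and otherwise $z_q=h_q=1$. In both cases

$$a\frac{\lambda_q}{h_q}-\lambda_q+h_q-1=\frac s2\Big[w^2-1-(w-z_q)^2-2(w-1)(1-\lambda_q)^+\Big].$$

Moreover, by A1,
$$(h_{q-1}-1)\mathbf 1\{q>0\}=h_q-1-\frac s2\big(z(0)-1\big)\mathbf 1\{q=0\}+O(1/n).$$

Put $X_t=(Q_{nt}+1)/n$ and

$$G_\ell=\int_0^\ell\Big[\big(w(t)-z(X_t)\big)^2+\big(z(0)-1\big)\mathbf 1\{Q_{nt}=0\}+2\big(w(t)-1\big)\big(1-\rho(X_t)\big)^+\Big]dt .$$

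All three terms are nonnegative. By monotonicity, $\sum_{j<Q_{n\ell}}\log h_j=n\int_0^{X_\ell}\log h+O(1)$. Combining these identities with Lemma 2 yields

$$\sigma_n(w)=e^{-nJ/2+o(n)}\ \tilde{\mathbb E}\exp\Big(-n\int_{X_\ell}^\infty\log h(u)\,du-\frac{sn}2G_\ell\Big),\tag{10}$$

where $o(n)$ is uniform in $w$ and $\ell\le k$.

*Part 2: The tilted dynamics.* Let $b(y,x)=(1-s+sy)\rho(x)/h(x)-h(x)$. Under $\tilde{\mathrm P}$,

$$X_t=\int_0^tb(w(r),X_r)\,dr+h(0)\int_0^t\mathbf 1\{Q_{nr}=0\}\,dr+M_t+O\Big(\frac{1+t}n\Big).\tag{11}$$

Here $M$ is a martingale with jumps $\pm1/n$ and total jump intensity at most $Knw(t)$. The exponential martingale inequality gives, for $0<\xi\le1$ and $\eta,\ell>0$,

$$\tilde{\mathrm P}\Big(\sup_{t\le\ell}|M_t|>\eta\Big)\le2\exp\Big(-n\xi\eta+Kn\xi^2\int_0^\ell w\Big).\tag{12}$$

If $\eta$ is fixed and $\int_0^\ell w$ stays bounded, a small fixed $\xi$ makes this bound exponentially small in $n$.

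For $x\le u^*$, direct calculation gives $b(z(x),x)=v(z(x))$. Hence

$$x^*(t)=\int_0^tb(w^*(r),x^*(r))\,dr=\int_0^tb\big(z(x^*(r)),x^*(r)\big)\,dr.\tag{13}$$

*Part 3: Proof of (i).* Fix an integer $\ell\ge1$. Set $w_n(t)=\lfloor kw^*(\lfloor kt\rfloor/k)\rfloor/k$ for $t<\ell$, and $w_n(t)=1$ otherwise. Then $w_n\in\mathcal W_n$ for large $n$, and $w_n\to w^*$ uniformly on $[0,\ell)$.

The second integral in (11) is nondecreasing and grows only when $X-1/n=0$. It is therefore the Skorokhod reflection term for $X-1/n$. The reflection map is Lipschitz in the supremum norm and leaves $x^*\ge0$ unchanged. Also, $b$ is Lipschitz when its first argument is bounded.

Equations (11)–(13) and Gronwall's inequality now give $\sup_{t\le\ell}|X_t-x^*(t)|\to0$ in $\tilde{\mathrm P}$-probability. Since $0<x^*(t)<u^*$ for $t>0$, it follows that $G_\ell\to0$ in probability. By (10),

$$\liminf\frac1n\log\sigma_n(w_n)\ge-\frac J2-\int_{x^*(\ell)}^{u^*}\log h(u)\,du .$$

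Letting $\ell\to\infty$ proves (i).

*Part 4: Proof of (ii).* Apply (10) with horizon $k$. The hypothesis gives $\tilde{\mathbb E}e^{-snG_k/2}\ge e^{-o(n)}$. Therefore, for each fixed $\eta>0$,

$$\tilde{\mathrm P}(G_k\le\eta)\ge e^{-o(n)}-e^{-sn\eta/2}=e^{-o(n)}.\tag{14}$$

Fix $\ell$. The event in (14) is nonempty for large $n$ and $z$ is bounded, so $w_n$ is bounded in $L^2[0,\ell]$. Comparing (12) with (14), we see that for every $\eta>0$ the event
$$\Big\{G_k\le\eta,\ \sup_{t\le\ell}|M_t|\le\eta\Big\}$$
has positive probability for all large $n$. We can thus choose sample paths $X^n$ along which both quantities tend to zero.

Along these paths $\|w_n-z(X^n)\|_{L^2[0,\ell]}\to0$. The second integral in (11) also tends to zero, because $z(0)>1$. As $b$ is affine in its first argument with bounded slope, (11) becomes

$$X_t^n=\int_0^tb\big(z(X_r^n),X_r^n\big)\,dr+o(1),$$

uniformly on $[0,\ell]$. The map $x\mapsto b(z(x),x)$ is Lipschitz, so (13) and Gronwall's inequality give $X^n\to x^*$ uniformly. Hence $w_n\to z(x^*)=w^*$ in $L^2[0,\ell]$. ∎

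### A.3 Lost records (proofs of Lemmas 5 and 6)

**Proof of Lemma 5.** Write $\lambda_q=\lambda_q(\theta)$. The proof rests on the identities

$$\lambda_q(\theta+1/n)=e^{1/n}\lambda_q,\qquad\lambda_{q+1}(\theta+1/n)=\lambda_q .\tag{15}$$

They allow a single lost departure to absorb the change of parameter.

Let $N=\lceil n/2\rceil$ and $\gamma=\sqrt\varepsilon/n$. The hypotheses give $n\ge2$ and $\gamma\le\varepsilon$. We define two laws, $\mathrm P$ and $\mathrm P'$, for a marked process $Z$ started at zero.

Phase 1 lasts until $Z$ reaches $N$. Phase 2 then lasts until $Z$ either makes a *special* unrecorded downward jump or reaches zero. Phase 3 is the remaining time. Upward jumps are recorded independently with probability $1-\varepsilon$, and downward jumps occur only when $Z>0$. The rates are as follows.

| Law and phase | Up | Down, recorded | Down, lost | Down, special |
|---|---|---|---|---|
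| $\mathrm P$, phase 1 | $\lambda_Z$ | $1-\varepsilon$ | $\varepsilon$ | $0$ |
| $\mathrm P'$, phase 1 | $e^{1/n}\lambda_Z$ | $1-\varepsilon$ | $\varepsilon$ | $0$ |
| $\mathrm P$, phase 2 | $\lambda_Z$ | $1-\varepsilon$ | $\varepsilon-\gamma$ | $\gamma$ |
| $\mathrm P'$, phase 2 | $e^{1/n}\lambda_Z$ | $1-\varepsilon$ | $\varepsilon$ | $\gamma$ |
| Both, phase 3 | $\lambda_Z$ | $1-\varepsilon$ | $\varepsilon$ | $0$ |

Under $\mathrm P$, the process $Z$ is the queue with parameter $\theta$, with the special jump counted as a lost departure. Its log has law $\mathcal P_\theta$.

Under $\mathrm P'$, consider $Z+\mathbf 1\{\text{the special jump has occurred}\}$. This process does not move at the special jump. By (15), it has the marked rates of the queue with parameter $\theta+1/n$ until $Z$ first reaches zero after phase 1. Let $H$ be the event that this happens by time $T$. The log under $\mathrm P'$ is then within distance $\mathrm P'(H)$ of $\mathcal P_{\theta+1/n}$, so

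$$d_{TV}(\mathcal P_\theta,\mathcal P_{\theta+1/n})\le d_{TV}(\mathrm P,\mathrm P')+\mathrm P'(H)\le2d_{TV}(\mathrm P,\mathrm P')+\mathrm P(H).\tag{16}$$

For $q<N$ we have $\lambda_q\ge e^{1/4}>5/4$. Under $\mathrm P$, phase 1 therefore has mean duration at most $4N$. Phase 2 has mean duration at most $1/\gamma$.

A jump type with rates $r$ and $r'$ under the two laws contributes $r\log(r/r')-r+r'\le(r-r')^2/r'$ per unit of time to the relative entropy. Hence

$$\mathrm{KL}(\mathrm P\,\|\,\mathrm P')\le\frac K{n^2}\Big(4N+\frac1\gamma\Big)+\frac{\gamma^2}\varepsilon\cdot\frac1\gamma\le\frac K{n\sqrt\varepsilon}.$$

By the gambler's ruin formula, the probability of reaching zero before $N$, starting from $N-1$, is at most $\prod_{q=1}^{N-1}\lambda_q^{-1}\le Ke^{-3n/8}$. The expected number of jumps from $N$ to $N-1$ by time $T$ is at most $T$. Therefore

$$\mathrm P(H)\le KTe^{-3n/8}\le Ke^{-n/24}\le K(n\sqrt\varepsilon)^{-1/2}.$$

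Pinsker's inequality and (16) complete the proof. ∎

**Proof of Lemma 6.** Use only the data up to time $t=T_{\rm eff}\ge1$. Let $Y^+$ and $Y^-$ count the recorded joins and departures, and put

$$\hat Q_r=\frac{Y_r^+-Y_r^-}{1-\varepsilon},\qquad\hat A=\frac{Y_t^+}{1-\varepsilon},\qquad\hat S=\int_0^te^{-(\hat Q_r+1)/n}dr,\qquad S=\int_0^te^{-(Q_r+1)/n}dr.$$

Let $\hat\theta$ be the projection of $\log(\hat A/\hat S)$ onto $[1,2]$.

The process $\hat Q-Q$ is a martingale, and each transition adds variance $\varepsilon/(1-\varepsilon)\le2\varepsilon$. By Doob's inequality and $t\sqrt\varepsilon\le n$,

$$\mathbb E|\log(\hat S/S)|\le\frac1n\,\mathbb E\sup_{r\le t}|\hat Q_r-Q_r|\le\frac{K\sqrt{\varepsilon t}}n\le Kt^{-1/2}.$$

The compensator of $Y^+$ at time $t$ is $(1-\varepsilon)e^\theta S$, so $\mathbb E(\hat A-e^\theta S)^2\le Kt$.

To bound $S$ from below, write
$$0\le Q_t=e^\theta S-t+\int_0^t\mathbf 1\{Q_r=0\}\,dr+M_t,$$
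where $M$ is a martingale with $\mathbb EM_t^2\le Kt$. The integral is at most $eS$, and $e^2+e<11$. Thus $11S\ge t-|M_t|$, and Chebyshev's inequality gives $\mathrm P(S<t/22)\le K/t$.

Finally, $|\hat\theta-\theta|\le1$, and $\min\{1,|\log y|\}\le2|y-1|$ for $y\ge0$. Therefore

$$\mathbb E|\hat\theta-\theta|\le\mathrm P(S<t/22)+\frac{44}t\,\mathbb E|\hat A-e^\theta S|+\mathbb E|\log(\hat S/S)|\le Kt^{-1/2}.\qquad∎$$

## References

[1] A. Asanjarani, Y. Nazarathy and P. Taylor (2021). A survey of parameter and state estimation in queues. *Queueing Systems*, 97:39–80.

[2] S. A. Bodas, H. Honnappa, M. Mandjes and L. Ravner (2025). A stochastic optimization algorithm for revenue maximization in a service system with balking customers. arXiv:2512.21350.

[3] S. A. Bodas, M. Mandjes and L. Ravner (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.

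[4] I. Bouzalmat, B. de Saporta and S. M. Manou-Abi (2023). Parameter estimation for a hidden linear birth and death process with immigration modeling disease propagation. arXiv:2303.00531.

[5] P. Brémaud (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

[6] T. C. Brown and P. K. Pollett (1982). Some distributional approximations in Markovian queueing networks. *Advances in Applied Probability*, 14:654–671.

[7] D. J. Daley (1976). Queueing output processes. *Advances in Applied Probability*, 8:395–415.

[8] P. Diaconis and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1:36–61.

[9] Y. Inoue, L. Ravner and M. Mandjes (2023). Estimating customer impatience in a service system with unobserved balking. *Stochastic Systems*, 13:181–210.

[10] F. P. Kelly (1979). *Reversibility and Stochastic Networks*. Wiley.

[11] C. Larsen (1998). Investigating sensitivity and the impact of information on pricing decisions in an M/M/1/∞ queueing model. *International Journal of Production Economics*, 56:365–377.

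[12] R. C. Larson (1990). The queue inference engine: deducing queue statistics from transactional data. *Management Science*, 36:586–601.

[13] P. Naor (1969). The regulation of queue size by levying tolls. *Econometrica*, 37:15–24.

[14] D. Podorojnyi and L. Ravner (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090.

[15] G. Reeves, J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

[16] A. Shwartz and A. Weiss (1995). *Large Deviations for Performance Analysis*. Chapman & Hall.

[17] A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

[18] R. W. Wolff (1965). Problems of statistical inference for birth and death queuing models. *Operations Research*, 13:343–357.
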